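\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sensor and Actuator Selection for Factored Markov Decision Processes:
A Short Proof of Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factored Markov Decision Process (fMDP) describes a large system through $n$
state variables. Bhargav, Ghasemi and Sundaram showed that, unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm selects sensors for an
fMDP under a budget so as to guarantee a fraction $n^{1-c}$ of the best
discounted return, for any $c>1$. In this paper, we give a shorter proof, which
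uses $n$ fair coins and two actions. A sensor set has positive return if it
encodes a set cover and zero return otherwise, so every positive approximation
factor is excluded at once. Like the original reduction, ours uses rewards of
both signs. The same argument applies to Partially Observable MDPs (POMDPs)
given by explicit tables. We also give a short proof for actuator selection.
\end{abstract}

\section{Introduction}

Factored Markov Decision Processes (fMDPs) model sequential decision making in
systems with many components. The return that an agent can earn in such a system
depends on the sensors and actuators installed at design time, and a designer
can usually afford only some of them. Consider a plant with $n$ components, each
of which may be faulty. Running the plant is profitable when all components are
healthy and causes a loss otherwise, while idling is free. Each candidate sensor
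raises an alarm when there is a fault in the group of components that it
watches. If one component is left unwatched, silence no longer certifies that
the plant is healthy, and the other sensors may be worthless. We will see that
this example is enough to make sensor selection inapproximable.

Bhargav, Ghasemi and Sundaram \cite{bgs} formulated the sensor and actuator
selection problems for fMDPs and showed that both are NP-hard to approximate
within $n^{1-c}$, for any $c>1$. Their proof adapts a padding construction from
influence maximization \cite{kkt,st}. From a Set Cover instance with $m$ sets
and $n$ elements, it builds $m+n+n^c$ copies of a four-state MDP, arranges them
in three layers coupled through their rewards, and estimates the ratio of the
returns with and without a cover.

Table~\ref{tab:1} lists related hardness results. The closest construction to
ours is due to Ye, Mitra and Sundaram \cite[Theorem~3]{yms}. To prove that
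minimum-cost data source selection is NP-hard, they encode Set Cover as the task
of telling one distinguished state from all the others. Krause and Guestrin
\cite{kg} establish the hardness of choosing observations in graphical models,
where even evaluating a choice is hard. Chen and Waggoner
\cite[Theorem~4.1.2]{cw} show that every monotone set function is the value of
sets of signals in some one-shot decision problem, so all-or-nothing objectives
are already known to arise in that setting.

\begin{table}[ht]
\centering\small
\begin{tabular}{ccc}
\hline
\textbf{Reference} & \textbf{Problem Setting} & \textbf{Hardness}\\
\hline
\cite{kg} & Value of information in polytrees & $\mathrm{NP}^{\mathrm{PP}}$-complete\\
\cite{yms} & Data sources for Bayesian learning & NP-hard\\
\cite{klm} & POMDP observations, memoryless deterministic policies & NP-complete\\
\cite{bgs} & fMDP sensors and actuators & NP-hard within $n^{1-c}$\\
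\textbf{This work} & Same as \cite{bgs} & NP-hard within any factor\\
\hline
\end{tabular}
\caption{Hardness results for some design-time selection problems.}
\label{tab:1}
\end{table}

\noindent\textbf{Contributions.}
First, we prove the main theorem of \cite{bgs}, with any positive factor in
place of $n^{1-c}$ (Theorem~\ref{thm:ss}). We borrow two ideas: the encoding of
\cite{yms}, and the choice between a safe action and a penalized risky action
from \cite[Example~1]{bgs}. The simplification comes from offering this choice
once for the whole system, and from redrawing the state at every step. A single
uncovered element then cancels the entire return. The proof needs no layers,
padding or ratio estimate, and one instance serves for all $c$. Second, we
recover the companion results of \cite{bgs} on POMDPs, on actuators, and on
algorithms that have a policy oracle. The proofs rely only on the
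NP-completeness of Set Cover.

\section{Problem Formulation}

In this section, we recall the model of \cite{bgs}. An fMDP is a tuple
$\mathcal M=(\mathcal S,\mathcal A,\mathcal T,r,\gamma)$. The state space
$\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$ and the action space
$\mathcal A$ are products of finite sets, $\mathcal T(s'\mid s,a)$ is the
transition function, $r:\mathcal S\times\mathcal A\to\mathbb R$ is the reward
function, and $\gamma\in(0,1)$ is the discount factor. These functions are
encoded compactly, by local tables or Boolean formulas. The return of a policy
is $\mathbb E\big[\sum_{t\ge0}\gamma^t r(s(t),a(t))\big]$. All our results hold
for every fixed rational $\gamma\in(0,1)$.

\subsection{The Sensor Selection Problem}

Here the state is hidden and has a given initial distribution. There are $m$
candidate sensors, each producing an observation whose distribution depends on
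the current state. Once a set $\Gamma\subseteq\{1,\dots,m\}$ is installed, a
policy chooses $a(t)$ from the observations of these sensors up to time $t$, and
from the actions and rewards before time $t$. Let $V^*_\Gamma$ be the largest
return of such a policy.

\begin{problem}[fMDP-SS]
Given an fMDP, an initial distribution, candidate sensors with costs, and a
budget, maximize $V^*_\Gamma$ over the sets $\Gamma$ whose total cost is within
the budget.
\end{problem}

\subsection{The Actuator Selection Problem}

Here the state is observed and $s(0)$ is given. There are $m$ candidate
actuators, and actuator $j$ controls the action variable $a_j$. Once a set
$\Upsilon\subseteq\{1,\dots,m\}$ is installed, a policy chooses $a_j$ for
$j\in\Upsilon$, and the other action variables keep the default value $0$. With
no actuator installed, the state does not change. Let $V^*_\Upsilon$ be the
largest return of such a policy.

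\begin{problem}[fMDP-AS]
Given an fMDP, an initial state, candidate actuators with costs, and a budget,
maximize $V^*_\Upsilon$ over the sets $\Upsilon$ whose total cost is within the
budget.
\end{problem}

Write $\mathrm{OPT}$ for the maximum in either problem; it is nonnegative in all
the instances below. An algorithm \emph{approximates the problem within a factor
$\alpha>0$} if it always outputs a selection that is within the budget and has
value at least $\alpha\cdot\mathrm{OPT}$. The factor may depend on the instance
in any way, as $\alpha=n^{1-c}$ does.

\section{Complexity and Approximability Analysis}

\subsection{Set Cover Problem}

Our reductions start from the following problem, which is NP-complete
\cite{karp}.

\begin{problem}[\textsc{SetCover}]
Let $S_1,\dots,S_m$ be sets with union $\mathcal U=\{1,\dots,n\}$, and let $k$
be a positive integer. Call $J\subseteq\{1,\dots,m\}$ a \emph{cover} if
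$\bigcup_{j\in J}S_j=\mathcal U$. Is there a cover of size at most $k$?
\end{problem}

\subsection{Inapproximability Results}

We first compute the optimal return of the plant from the introduction.

\medskip
\noindent\textit{Example 1:} Let $\mathcal S$ be a finite set with a
distinguished \emph{healthy} state $h$, and let $w:\mathcal S\to\mathbb R$
satisfy $w(h)=1$ and $w(s)\le-1$ for $s\ne h$. At every time $t\ge0$, the state
is drawn uniformly from $\mathcal S$, independently of the past. The agent
either idles ($a=0$) or runs the plant ($a=1$), and receives $r(s,a)=a\,w(s)$.
The sensors are noiseless, so a set $\Gamma$ reports a function $y_\Gamma(s)$ of
the current state. We say that $\Gamma$ \emph{separates} $h$ if
$y_\Gamma(s)\ne y_\Gamma(h)$ for all $s\ne h$.

\begin{lemma}\label{lem:plant}
In Example 1:
\begin{itemize}
\item[(i)] If $\Gamma$ separates $h$, it is optimal to run exactly when the
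reading is $y_\Gamma(h)$, and $V^*_\Gamma=\frac{1}{(1-\gamma)|\mathcal S|}$.
\item[(ii)] Otherwise, it is optimal to idle forever, and $V^*_\Gamma=0$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Case (i):} The stated policy earns $1$ in state $h$ and $0$ in every
other state. No action earns more in any state, and $h$ has probability
$1/|\mathcal S|$ at each step.

\textbf{Case (ii):} Choose $f\ne h$ with $y_\Gamma(f)=y_\Gamma(h)$. Fix a policy
and a time $t$, and condition on everything that happened before time $t$ (and
on the policy's coins, if it is randomized). Then $s(t)$ is still uniform, and
$a(t)=g(y_\Gamma(s(t)))$ for some $\{0,1\}$-valued function $g$. Since $w<0$
outside $h$, the conditional expected reward at time $t$ is
\[
\frac1{|\mathcal S|}\sum_{s\in\mathcal S}g(y_\Gamma(s))\,w(s)
\;\le\;\frac{g(y_\Gamma(h))}{|\mathcal S|}\,\big(w(h)+w(f)\big)\;\le\;0 .
\]
Hence no policy has a positive return, and idling earns $0$.
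\end{proof}

The main theorem follows by choosing the states and the sensors.

\begin{theorem}\label{thm:ss}
If $\mathrm P\ne\mathrm{NP}$, then fMDP-SS cannot be approximated in polynomial
time within any positive factor. In particular, it cannot be approximated within
$n^{1-c}$ for any $c>1$, where $n$ is the number of state variables. This holds
even with unit costs, independent binary state variables and two actions (the
rewards take both signs).
\end{theorem}

\begin{proof}
Given a \textsc{SetCover} instance, take Example 1 with
\[
\mathcal S=\{0,1\}^n,\qquad h=(0,\dots,0),\qquad w(s)=1-2\sum_{i=1}^n s_i .
\]
Sensor $j$ reports $\bigvee_{i\in S_j}s_i$ and costs $1$, and the budget is $k$.
This instance is built in polynomial time: each state variable is a fresh fair
coin, the reward is the sum of the local terms $a$ and $-2as_i$, and each sensor
is a single disjunction.

All sensors report $0$ in state $h$. If $\Gamma$ is a cover, every $s\ne h$
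makes some sensor in $\Gamma$ report $1$. If $\Gamma$ leaves an element $i$
uncovered, all its sensors also report $0$ at the unit vector $e_i$. Thus
$\Gamma$ separates $h$ exactly when it is a cover, and Lemma~\ref{lem:plant}
gives
\begin{equation}\label{eq:key}
V^*_\Gamma>0\iff\Gamma\text{ is a cover}.
\end{equation}

Now run an algorithm with factor $\alpha>0$, and check whether its output is a
cover. If there is a cover of size at most $k$, the output has value at least
$\alpha\cdot\mathrm{OPT}>0$, so it is a cover by \eqref{eq:key}. If there is
none, the output is not a cover, because its size is at most $k$. This decides
\textsc{SetCover}.
\end{proof}

The argument needs only $h$ and the unit vectors, so it does not depend on the
state space being large.

\begin{corollary}\label{cor:pomdp}
If $\mathrm P\ne\mathrm{NP}$, then sensor selection for POMDPs cannot be
approximated in polynomial time within any positive factor. This holds even with
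unit costs, two actions, rewards in $\{-1,0,1\}$, and all transitions, rewards
and observations listed state by state.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:ss} with $\mathcal S=\{h,e_1,\dots,e_n\}$.
Here $w(e_i)=-1$, and the full tables have $O(n^2+mn)$ entries.
\end{proof}

For actuators, it suffices to keep one reward term of the construction in
\cite{bgs} and discard the rest. The proof is in Appendix~\ref{app:as}.

\begin{theorem}\label{thm:as}
If $\mathrm P\ne\mathrm{NP}$, then fMDP-AS cannot be approximated in polynomial
time within any positive factor, and in particular not within $n^{1-c}$ for any
$c>1$. This holds even with unit costs, binary variables, deterministic
transitions and rewards in $\{0,1\}$.
\end{theorem}

\begin{remark}
The authors of \cite{bgs} stress that the hardness does not come from computing
optimal policies. The same is true of the three results above. In each
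reduction, an optimal policy and its return are known as soon as one checks
whether the selection is a cover. An oracle that supplies them, for the input
system with any selection, can therefore be simulated in polynomial time. So the
results also hold for algorithms with such an oracle.
\end{remark}

\begin{remark}
\textsc{SetCover} remains NP-complete when every set has at most three elements
\cite[Problem~SP5]{gj}. Hence Theorem~\ref{thm:ss} also holds if every
transition factor, reward term and sensor must be given by a table of constant
size.
\end{remark}

Finally, one may ask whether the $n^{1-c}$ bound depends on negative rewards, on
zero returns, or on sensors that watch several variables. The following
supplement, proved in Appendix~\ref{app:nonneg} and not used above, shows that
it does not once larger domains are allowed.

\begin{proposition}\label{prop:nonneg}
Fix $c>1$. If $\mathrm P\ne\mathrm{NP}$, then fMDP-SS with variable domains of
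polynomial size cannot be approximated in polynomial time within $n^{1-c}$, even
if costs are $1$, rewards lie in $\{0,1\}$, every selection has positive value,
and each sensor reads one state variable.
\end{proposition}

\section{Conclusions}

In this paper, we gave a short proof of the inapproximability theorem of
Bhargav, Ghasemi and Sundaram. It rests on one observation: an agent gains
nothing by running a plant whose only profitable state looks the same as an
equally likely state with at least as large a loss. Unless
$\mathrm P=\mathrm{NP}$, this excludes every multiplicative guarantee in
polynomial time for sensor selection with signed rewards, in both fMDPs and
explicitly given POMDPs. For actuator selection in fMDPs, the same conclusion
holds with rewards in $\{0,1\}$.

\appendix
\section{Theoretical Proofs}

Both reductions below have $m$ state variables, one for each set of the
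\textsc{SetCover} instance, together with unit costs and budget $k$. Both use
the formula
\[
F(x)=\bigwedge_{i\in\mathcal U}\ \bigvee_{j:\,i\in S_j}x_j,
\qquad x\in\{0,1\}^m,
\]
which equals $1$ exactly when $\{j:x_j=1\}$ is a cover. This formula is the
reward of the third layer in \cite{bgs}.

\subsection{Proof of Theorem \ref{thm:as}}\label{app:as}

\begin{proof}
Let states and actions lie in $\{0,1\}^m$, with $s(0)=(0,\dots,0)$, transitions
$s_j(t+1)=s_j(t)\vee a_j(t)$, and reward $r(s,a)=F(s)$. The reward at time $0$
is $0$. If $\Upsilon$ is a cover, switching on all its actuators earns $1$ at
every later time, so $V^*_\Upsilon=\gamma/(1-\gamma)$. If it is not, then
$\{j:s_j(t)=1\}\subseteq\Upsilon$ is never a cover, and every policy earns $0$.
Thus $V^*_\Upsilon>0$ exactly when $\Upsilon$ is a cover, and the last paragraph
of the proof of Theorem~\ref{thm:ss} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nonneg}}\label{app:nonneg}

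\begin{proof}
Let $q=m^{\lceil c\rceil}+1$. At every step, each of the $m$ state variables is
drawn uniformly from $\{1,\dots,q\}$, independently of the others and of the
past. Sensor $j$ reads $s_j$. An action is a guess $a\in\{1,\dots,q\}^m$, and
its reward is $F(x)$, where $x_j=1$ exactly when $a_j=s_j$. For fixed $c$, this
instance has polynomial size. Every selection has positive value, since a fixed
guess is entirely correct with probability $q^{-m}$.

If $\Gamma$ is a cover, copying the readings earns $1$ at every step, so
$V^*_\Gamma=1/(1-\gamma)$. Otherwise, a reward at time $t$ requires
$a_j(t)=s_j(t)$ for some $j\notin\Gamma$. Each such $s_j(t)$ is uniform and
independent of the agent's information at time $t$. By the union bound, the
expected reward at each step is at most $m/q<m^{1-c}$, and so
$V^*_\Gamma<m^{1-c}/(1-\gamma)$. An algorithm with factor $m^{1-c}$ must
therefore output a cover whenever there is one of size at most $k$, and checking
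its output decides \textsc{SetCover}.
\end{proof}

\end{document}
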